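\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\da}{d_\mathrm{a}}
\newcommand{\ds}{d_\mathrm{s}}
\newcommand{\beps}{\bar\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Bias-Free Sparse Fault Identification under Cone Excitation via Recentered Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the identification of simultaneous actuator and sensor faults by a neural observer whose last layer is adapted by mirror descent. The known ultimate bound for this architecture contains a bias that remains when all disturbances vanish. We keep the state observer, assumed to be contracting for all weights in a known ball, and redesign the adaptive law. The errors are then ultimately bounded without excitation or matching conditions. If the residual is excited, at a known level, on a cone of nearly sparse weight errors, they converge exponentially to a ball that shrinks to zero for constant sparse weights and zero disturbances. The regressor may be rank deficient at all times. For fixed model and excitation constants, the rate depends only logarithmically on the number of fault channels. Convergence is local in general, and global when the curvature of the model is small relative to the excitation. Conversely, for uniformly continuous signatures, any estimator whose ultimate bound has a bias coefficient below $1/2$ forces cone excitation, and $1/2$ is sharp. A four-wheel spacecraft illustrates the results.
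\end{abstract}

\end{frontmatter}

\section{Introduction}
An autonomous system can fail in many ways, but usually only a few of its components fail together. A fault detection and identification (FDI) scheme must therefore monitor more fault channels than the sensors can separate, and still report which channels are faulty and by how much. Redundant actuators and wide neural networks add to the difficulty, since both make fault signatures linearly dependent.

Model-based FDI decouples each fault from the others by geometric means \citep{DI}, while hybrid methods place a learned fault model inside an observer. \cite{THCH} combine the two views. They describe isolability by principal angles, embed neural fault estimators in a contracting observer, and adapt the last layers by mirror descent. Their main stability theorem asserts uniform ultimate boundedness (UUB) of the state and weight errors. It has three limitations. The bound does not vanish with the disturbances, because the leakage term makes every nonzero ideal weight a non-equilibrium. The principal angles do not appear in the bound. Finally, the proof cancels state--weight cross terms against the residual, which amounts to a matching condition \citep{Bes} that is not among the hypotheses.

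Adaptive observers can avoid matching by filtering the regressor \citep{Zhang} or by high gain \citep{Farza}, at the price of persistent excitation (PE) of all parameters. \cite{TD} allow state-dependent regressors and finite excitation, but need a stored information matrix of full rank. Under rank-deficient excitation, the excited component of the parameter can be learned \citep{Cao}. Recovering the rest requires a prior such as sparsity. Sparse inputs have been reconstructed by batch $\ell_1$ minimization for linear systems \citep{Poe} and by sliding modes under restricted isometry \citep{Nat}. Recent adaptive laws include an $\ell_1$ penalty \citep{Sath,Ogri}, although a penalty of fixed size again biases the estimate.

Mirror descent regularizes adaptive laws implicitly \citep{BS}. For measured states and matched uncertainty, \cite{BM} obtain tracking regret that is logarithmic in the dimension. The rates closest to ours come from multistage stochastic mirror descent for sparse regression \citep{ANW,JKT}. Those methods use independent samples and schedule their restarts from the noise level and the initial error. In an observer the regressor is deterministic and depends on an unmeasured state, the residual is dynamic, and the disturbance level is unknown.

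The contributions are as follows. All assume an observer that contracts for every weight in a known ball, with bounded features and Lipschitz Jacobians (Assumption~\ref{as:con}).
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt]
\item We replace PE by excitation on a cone, which can hold when every channel has zero angle to the span of the others. For uniformly continuous signatures, any ultimate bound with bias coefficient below $1/2$, achieved by any estimator, implies this condition. The threshold is sharp (Theorem~\ref{th:nec}).
\item We design a mirror descent law whose potential is centered at a running average of the weights and whose leakage is proportional to their distance from sparsity. It has no restarts, uses no disturbance bound, and has order linear in the number of weights.
\item We prove global UUB without excitation or matching. Under cone excitation with known constants, we strengthen UUB to exponential input-to-state stability with no bias for sparse faults. The rate loses only a logarithm of the number of channels, and for constant sparse weights each channel's error is bounded through its own principal angle (Theorem~\ref{th:main}). This part is local in general. It is global for models of small curvature, including those that are linear up to output injection and a high-gain class of any relative degree. No estimator can dispense with a restriction of this kind (Remark~\ref{rem:curv}).
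\end{enumerate}

\section{Problem Formulation}
\subsection{Notation and Preliminaries}
The Euclidean norm is $|\cdot|$, and $|\xi|_M^2=\xi^\top M\xi$. A weight vector $w=(w_1,\dots,w_q)\in\mathbb{R}^N$ has one block per fault channel. We set $\|w\|_1=\sum_i|w_i|$ and $\|w\|_\infty=\max_i|w_i|$. Operator norms $\|\cdot\|$ use $\|\cdot\|_1$ on weights and $|\cdot|$ elsewhere.

Let $\cS$ be a nonempty family of subsets of $\{1,\dots,q\}$, called fault patterns. The main example is the family $\cS_s$ of all sets of $s$ channels. Define
\begin{equation*}
\|w\|_\cS=\max_{S\in\cS}\|w_S\|_1,\qquad \tau(w)=\|w\|_1-\|w\|_\cS .
\end{equation*}
The tail $\tau(w)$ is the $\|\cdot\|_1$-distance from $w$ to the vectors supported on a pattern, so it is $1$-Lipschitz. Differential inequalities are understood almost everywhere.

\subsection{System Model}
Consider a trajectory, defined for all $t\ge0$, of
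\begin{equation}\label{e:sys}
\begin{aligned}
\dot x&=f(t,x)+\Phi(t,x)w^*(t)+\da(t),\\
y&=h(t,x)+\Psi(t,x)w^*(t)+\ds(t),
\end{aligned}
\end{equation}
with $x\in\mathbb{R}^n$. The argument $t$ includes dependence on the measured signals $u$ and $y$. The four maps are $C^1$ in $x$. They and their $x$-derivatives are measurable in $t$ and locally bounded. In the model of \cite{THCH}, actuator channel $i$ contributes the block $g_i(x)\phi_\mathrm{a}(x,u)^\top$ to $\Phi$, and sensor channel $j$ contributes $e_j\phi_\mathrm{s}(x,u)^\top$ to $\Psi$. Here $\phi_\mathrm{a},\phi_\mathrm{s}$ are the hidden-layer features, $w^*$ stacks the ideal last layers, and $\da,\ds$ include the approximation errors.

For an observer gain $L$, let
\begin{align*}
H(t,\xi,w)&=h(t,\xi)+\Psi(t,\xi)w,\\
F(t,\xi,w)&=f(t,\xi)+\Phi(t,\xi)w+L\big(y(t)-H(t,\xi,w)\big),
\end{align*}
with Jacobians $A=\partial_\xi F$, $B=\partial_wF=\Phi-L\Psi$, and $C=\partial_\xi H$. Then $\dot x=F(t,x,w^*)+\da-L\ds$.

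\begin{assum}\label{as:w}
The disturbances are bounded, $\|w^*(t)\|_1\le R$ for a known $R>0$, and $w^*$ is Lipschitz with $\|\dot w^*\|_1\le\bar\omega$.
\end{assum}

\begin{assum}\label{as:con}
There are $\lambda>0$, $b\ge1$, $\ell\ge0$, and a locally absolutely continuous metric $I\preceq M(t)\preceq b^2I$ such that, for $t\ge0$, $\xi\in\mathbb{R}^n$, and $\|w\|_1\le R$:
\begin{enumerate}[(a)]
\item $\dot M+A^\top M+MA\preceq-2\lambda M$;
\item $B/\lambda$, $C$, and $\Psi$ have norm at most $b$;
\item $A/\lambda$, $B/\lambda$, $C$, and $\Psi$ are $\ell$-Lipschitz in $(\xi,w)$ for the norm $|\xi|+\|w\|_1$.
\end{enumerate}
\end{assum}

We call $\ell$ the curvature. It is zero for models that are linear up to input and output injection. \cite{THCH} state contraction for the fault-free model only. Part (a) adds a margin of the kind needed to absorb the remainder $c_1\|e\|$ in their analysis. Unlike them, we do not assume that the estimate stays in a compact set.

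Throughout, $K$ denotes positive constants that depend only on $b$. Put
\begin{equation*}
\nu=|\ds|+|\da-L\ds|/\lambda,\quad \bar\nu=\sup_t\nu,\quad\bar\tau=\sup_t\tau(w^*).
\end{equation*}
The observer does not know $\bar\nu$, $\bar\tau$, or $\bar\omega$. If $\dot\zeta=\bar A\zeta+\lambda\iota$, where $\bar A(t)$ is an average of matrices covered by (a), then
\begin{equation}\label{e:con}
\begin{aligned}
\lambda^{-1}\tfrac{d}{dt}|\zeta|_M&\le-|\zeta|_M+b|\iota|,\\
\lambda^{-1}\tfrac{d}{dt}|\zeta|_M^2&\le-|\zeta|_M^2+b^2|\iota|^2 .
\end{aligned}
\end{equation}

\subsection{Problem Statement}
We address three questions. The first is how much excitation is needed when faults are confined to a pattern. The second is how to adapt the last layer so that this excitation yields the exact fault. The third is how the resulting error depends on the disturbances, the number of channels, and the principal angles.

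\section{Fault Signature Subspaces and Cone Excitation}
\subsection{Residual Sensitivity and Fault Subspaces}
A star on a matrix denotes evaluation at $(t,x(t),w^*(t))$. The signature $Y$ of the trajectory is defined by
\begin{equation}\label{e:Y}
\dot\Upsilon^*=A^*\Upsilon^*+B^*,\qquad Y=C^*\Upsilon^*+\Psi^* .
\end{equation}
The initial value $\Upsilon_0$ is any matrix with $|\Upsilon_0v|_M\le b^2\|v\|_1$ for all $v$, for example zero. By \eqref{e:con} this bound persists, so $\|\Upsilon^*\|\le b^2$ and $\|Y\|\le\beta:=b^3+b$. For a window length $T$, let
\begin{equation*}
p_t(v)=\Big(\frac1T\int_t^{t+T}|Y(t')v|^2\,dt'\Big)^{1/2}.
\end{equation*}
We identify a block $v_i$ with the weight vector that vanishes outside channel $i$.

\begin{defn}[Signature and Residue Subspaces]
In $L^2[t,t+T]$, let $\mathcal{F}_i(t)$ be the space of the functions $Y(\cdot)v_i$, and let $\Pi_i(t)=\sum_{j\ne i}\mathcal{F}_j(t)$. Let $\theta_i(t)$ be the smallest principal angle between them, taken as $\pi/2$ if either is trivial. Set $\mu_i(t)=\min_{|v_i|=1}p_t(v_i)$.
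\end{defn}

These are windowed counterparts of the instantaneous subspaces of \cite{THCH}. Bounding the distance from $Yv_i$ to $\Pi_i(t)$ gives
\begin{equation}\label{e:angle}
p_t(v)\ge\mu_i(t)\sin\theta_i(t)\,|v_i| .
\end{equation}

\subsection{Cone Excitation and Principal Angles}
\begin{defn}[Cone Excitation]
Let $\delta,\mu\in(0,1]$. The signature is $(T,\delta,\mu)$-exciting if, for all $t\ge0$ and all $v$,
\begin{equation}\label{e:CE}
2\|v\|_\cS\le(1-\delta)\|v\|_1+p_t(v)/\mu .
\end{equation}
\end{defn}

This is the robust null space property of compressed sensing \citep{FR}, imposed on each window. The unexcited subspace may be large and may move with time. Part (b) below is the usual block coherence argument \citep{EKB}.

\begin{prop}\label{pr:geo}
Let $\|Y(t)\|\le\beta$ for all $t$.
\begin{enumerate}[(a)]
\item Condition \eqref{e:CE} holds for some $\delta,\mu$ if and only if there is $\mu_0>0$ such that $p_t(v)\ge\mu_0\|v\|_1$ for all $t$ and all $v$ in the cone $\mathcal{K}=\{v:2\|v\|_\cS\ge\|v\|_1\}$.
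\item Let $\cS=\cS_s$ and $0<\mu_-\le p_t(v_i)\le\mu_+$ whenever $|v_i|=1$. Suppose $\cos\theta_{\min}(\mathcal{F}_i(t),\mathcal{F}_j(t))\le\vartheta\mu_-/\mu_+$ for all $i\neq j$ and $t$, where $(2s-1)\vartheta<1$. Then \eqref{e:CE} holds with $\delta=1-2s\vartheta/(1+\vartheta)$ and $\mu=\min\{1,\mu_-/(2s)\}$.
\item If $Y$ is $(T,\delta,\mu)$-exciting and $\|Y'(t)-Y(t)\|\le\delta\mu/2$ for $t\ge jT$, with $j\ge1$ an integer, then $Y'$ is $(2jT,\delta/2,\mu/2)$-exciting.
\end{enumerate}
\end{prop}

\begin{pf}
(a) On $\mathcal{K}$, \eqref{e:CE} gives $p_t(v)\ge\delta\mu\|v\|_1$. Conversely, let $\|v\|_1=1$ and $a=\|v\|_\cS$. If $a\ge1/2$, then $2a\le2\le2p_t(v)/\mu_0$. Otherwise, shrink the blocks outside a maximizing pattern to total norm $a$. The result lies in $\mathcal{K}$, has norm $2a$, and is at distance $1-2a$ from $v$. Hence $p_t(v)\ge2a\mu_0-\beta(1-2a)$. In both cases \eqref{e:CE} holds with $\delta=\mu_0/(\mu_0+\beta)$ and $\mu=\min\{1,\mu_0/2\}$.

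(b) Taking the inner product of $Yv$ with $Yv_i$ gives
\begin{equation*}
p_t(v_i)\le p_t(v)+\vartheta\frac{\mu_-}{\mu_+}\sum_{j\ne i}p_t(v_j).
\end{equation*}
Thus $(1+\vartheta)|v_i|\le p_t(v)/\mu_-+\vartheta\|v\|_1$. Sum over a pattern.

(c) For $t\ge jT$, $Y'$ satisfies \eqref{e:CE} with $\delta/2$. The second half of any window of length $2jT$ consists of $j$ such windows. On one of them, the mean of $|Y'v|^2$ is at most twice its mean over the long window. \qed
\end{pf}

\subsection{Necessity of Cone Excitation}
A leakage-based UUB analysis bounds the weight error by a transient, a multiple of the ideal weights, and a multiple of the disturbance. This is the case $w^\circ=0$ of \eqref{e:UUB} below. The estimate that ignores the data achieves $\alpha=1$. The proof uses the indistinguishability argument of \cite{CDD}.

\begin{thm}[Threshold for Ultimate Bounds]\label{th:nec}
Let $(x^\circ,w^\circ)$ be a disturbance-free trajectory that satisfies Assumption~\ref{as:con}, with constant weights, $\|w^\circ\|_1<R$, and uniformly continuous signature $Y$. Let $\hat w(t_0,t)$ be any function of the measured signals. Suppose that, for all trajectories of \eqref{e:sys} with constant $w^*$, $\|w^*\|_1\le R$, and all $t\ge t_0\ge0$,
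\begin{align}
\|\hat w-w^*\|_\cS\le{}&\varsigma(t-t_0)\big(|x(t_0)-x^\circ(t_0)|+\|w^*-w^\circ\|_1\big)\nonumber\\
&+\alpha\|w^*-w^\circ\|_1+\alpha'\sup_{[t_0,t]}\nu,\label{e:UUB}
\end{align}
where $\alpha,\alpha'\ge0$ and $\varsigma(t)\to0$ as $t\to\infty$. If $\alpha<1/2$, then for each $\delta\in(0,1-2\alpha)$ the signature is $(T,\delta,\mu)$-exciting for some $T,\mu$. With $\alpha=1/2$, \eqref{e:UUB} can hold while two faults supported on patterns are indistinguishable.
\end{thm}

\begin{pf}
Fix $\|v\|_1=1$, a small $\epsilon>0$, and $w^\epsilon=w^\circ+\epsilon v$. Let $x^\epsilon$ solve $\dot x^\epsilon=F(t,x^\epsilon,w^\epsilon)$, driven by the output $y^\circ$, from $x^\circ(0)+\epsilon\Upsilon_0v$. By \eqref{e:con}, $|x^\epsilon-x^\circ|\le b^2\epsilon$. By Assumption~\ref{as:con}(c), $\zeta=x^\epsilon-x^\circ-\epsilon\Upsilon^*v$ satisfies $\dot\zeta=A^*\zeta+O(\epsilon^2)$ and $\zeta(0)=0$. Hence $\zeta=O(\epsilon^2)$ uniformly in $t$, and
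\begin{equation*}
\ds:=y^\circ-H(t,x^\epsilon,w^\epsilon)=-\epsilon Yv+O(\epsilon^2).
\end{equation*}
With $\da=L\ds$, the pair $(x^\epsilon,w^\epsilon)$ is a trajectory of \eqref{e:sys} with output $y^\circ$ and $\nu=|\ds|$. Both trajectories produce the same $\hat w$. Apply \eqref{e:UUB} to both at $t=t_0+T$, add, divide by $\epsilon$, and let $\epsilon\to0$:
\begin{equation*}
\|v\|_\cS\le\alpha+(b^2+1)\varsigma(T)+\alpha'\sup_{[t_0,t_0+T]}|Yv| .
\end{equation*}
Given $\epsilon'>0$, choose $T$ with $(b^2+1)\varsigma(T)\le\epsilon'$. Choose $T'\le T$ so that $Y$ varies by at most $\epsilon'$ on intervals of length $T'$. The supremum is then at most $\sqrt{T/T'}\,p_{t_0}(v)+\epsilon'$. For small $\epsilon'$ this gives \eqref{e:CE}.

For sharpness, take $2s$ scalar channels, $\cS=\cS_s$, $\dot x=-x+\da$, $L=0$, and $y=\Psi w^*+\ds$. Let $\Psi$ be the orthogonal projection whose kernel is spanned by $(1,\dots,1)$. The estimate $\hat w=y(t)$ satisfies $\|\hat w-w^*\|_\cS\le\frac12\|w^*\|_1+\sqrt s\,\nu$. For $S\in\cS_s$, however, the faults $\epsilon\mathbf{1}_S$ and $-\epsilon\mathbf{1}_{S^c}$ give the same output. \qed
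\end{pf}

\section{Neural Observer with Recentered Mirror Descent Adaptation}
\subsection{Neural Network-Based Observer}
The state observer is that of \cite{THCH}:
\begin{equation}\label{e:obs}
\dot{\hat x}=F(t,\hat x,w),\qquad r=y-H(t,\hat x,w).
\end{equation}
As in \cite{Zhang}, we add a sensitivity filter, here a computable copy of \eqref{e:Y}:
\begin{equation}\label{e:filt}
\begin{aligned}
\dot\Upsilon&=A(t,\hat x,\pi w)\Upsilon+B(t,\hat x),\quad\Upsilon(0)=\Upsilon_0,\\
\hat Y&=C(t,\hat x,\pi w)\Upsilon+\Psi(t,\hat x),
\end{aligned}
\end{equation}
where $\pi w=Rw/\max\{R,\|w\|_1\}$. By \eqref{e:con}, $\|\Upsilon\|\le b^2$ and $\|\hat Y\|\le\beta$.

\subsection{Bregman Divergence and Potential Function}
\begin{defn}[Admissible Potential]
A $C^1$ function $\psi:\mathbb{R}^N\to\mathbb{R}$ is $\Lambda$-admissible, with $\Lambda\ge1$, if it is $1$-strongly convex for $\|\cdot\|_1$ and $\|\nabla\psi(a)\|_\infty\le\Lambda\|a\|_1$ for all $a$.
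\end{defn}

Write $D_\psi(a'\|a)=\psi(a')-\psi(a)-\langle\nabla\psi(a),a'-a\rangle$, and let $\psi^\mathrm{c}$ be the convex conjugate. By standard convex duality, $1$-strong convexity is equivalent to $\nabla\psi^\mathrm{c}$ being $1$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, and $\nabla\psi^\mathrm{c}=(\nabla\psi)^{-1}$.

The elastic net potential of \cite{THCH} is admissible after scaling, since it is strongly convex and has a Lipschitz gradient that vanishes at zero. A much smaller $\Lambda$ is obtained from the classical norm potential \citep{NY}:
\begin{equation}\label{e:pot}
\psi^\mathrm{c}(z)=\frac1{2\Lambda}\Big(\sum_i|z_i|^{\bar q}\Big)^{2/\bar q},\quad
\begin{aligned}\bar q&=2+2\ln q,\\ \Lambda&=3(1+2\ln q).\end{aligned}
\end{equation}
Indeed, by H\"older's inequality, its second derivative at $z\ne0$ in direction $\zeta$ is at most $(\bar q-1)q^{2/\bar q}\|\zeta\|_\infty^2/\Lambda\le\|\zeta\|_\infty^2$. Its conjugate $\psi$ is $\Lambda/2$ times the square of the dual block norm. This is $C^1$ and satisfies $\|\nabla\psi(a)\|_\infty\le\Lambda\|a\|_1$.

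\begin{rem}
If $\psi$ is twice differentiable at zero, then $\Lambda\ge q$; compare \cite{JN}. To see this, average the Hessian form over all sign changes of a vector with unit blocks, which gives $q^2\le q\Lambda$. A logarithmic $\Lambda$ thus requires a potential that is not twice differentiable, and the usual bound of $D_\psi$ by the squared weight error is lost. Moving the center of the potential will replace that bound.
\end{rem}

\subsection{Mirror Descent Adaptive Laws}
For $\rho\ge0$, let block $i$ of $\cN(\rho,w)$ be the Euclidean projection of $qw_i$ onto the ball of radius $\rho$. This map is Lipschitz in $(\rho,w)$. Set
\begin{equation*}
\rho_1=\delta\,\tau(w),\qquad\rho_2=\max\{0,\|w\|_1-R\}.
\end{equation*}
The adaptive law has states $z$ and $\bar w$:
\begin{equation}\label{e:law}
\begin{gathered}
\dot z=\gamma g,\qquad w=\bar w+\nabla\psi^\mathrm{c}(z),\qquad\dot{\bar w}=\sigma(w-\bar w),\\
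g=\hat Y^\top r-k_1\cN(\rho_1,w)-k_2\cN(\rho_2,w).
\end{gathered}
\end{equation}
Given design values $T\ge1/\lambda$ and $\delta,\mu\in(0,1]$, the gains are
\begin{equation}\label{e:gains}
\kappa=\mu\delta^{3/2},\quad k_1=\frac{\mu^2}{32},\quad\gamma=\frac{\gamma_0}T,\quad\sigma=\frac{\sigma_0\gamma\kappa^2}\Lambda .
\end{equation}
The constants $\gamma_0,\sigma_0\in(0,1]$ and $k_2>0$ will depend only on $b$. Note that $\sigma/\lambda\le\sigma T\le\sigma_0\kappa^2\le1$. Proposition~\ref{pr:geo}(c) allows a shorter excitation window to be enlarged to $T\ge1/\lambda$. The whole observer has $n+(n+2)N$ states.

The term with $\rho_2$ is a switching leakage in the spirit of \cite{IT}. The term with $\rho_1$ acts in unexcited directions and vanishes when $w$ is supported on a pattern. Its use of the tail is borrowed from reweighted least squares, where the tail sets a smoothing parameter \citep{DDFG,KMS}. The motion of $\bar w$ is a continuous substitute for the restarts of \cite{JN} and \cite{JKT}.

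\subsection{Exponential Stability and Robustness Analysis}
Let Assumptions~\ref{as:w} and \ref{as:con} hold. Define $e=\hat x-x$, $v=w-w^*$, and
\begin{gather*}
V=\|v\|_1,\qquad U=\|\bar w-w^*\|_1,\qquad E=|e|+V+U,\\
X=V+\bar\omega/\sigma,\qquad p=p_t(v(t)).
\end{gather*}
We treat the leakage, the moving center, and the error dynamics in turn.

\begin{lem}[Leakage]\label{le:leak}
One has $\langle\cN(\rho_2,w),v\rangle\ge\frac34\rho_2^2$. If \eqref{e:CE} holds, then also
\begin{equation*}
k_1\langle\cN(\rho_1,w),v\rangle\ge\frac{k_1\rho_1^2}{12}+\frac{\kappa^2V^2}{512}-\frac{p^2}4-\frac94\mu^2\bar\tau^2 .
\end{equation*}
\end{lem}

\begin{pf}
Each block of $\cN(\rho,w)$ has norm at most $\rho$. Its inner product with $w_i$ is $\rho|w_i|$ or $q|w_i|^2$, and both are at least $\rho|w_i|-\rho^2/(4q)$. Hence
\begin{equation}\label{e:N}
\langle\cN(\rho,w),v\rangle\ge\rho\big(\|w\|_1-\|w^*\|_1-\rho/4\big),
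\end{equation}
which gives the first claim.

For every pattern $S$, the triangle inequality gives
\begin{equation*}
\|w\|_1-\|w^*\|_1\ge V-2\|v_S\|_1-2\|w^*_{S^c}\|_1 .
\end{equation*}
Choosing $S$ optimal for $w^*$ and using \eqref{e:CE},
\begin{equation}\label{e:gap}
\|w\|_1-\|w^*\|_1\ge\delta V-p/\mu-2\tau(w^*).
\end{equation}
Let $\Theta=p/\mu+3\bar\tau$. Adding \eqref{e:gap} to its version with $w$ and $w^*$ exchanged yields $\tau(w)\ge\delta V-\Theta$. Also $\tau(w)\le V+\bar\tau$. By \eqref{e:N} and \eqref{e:gap},
\begin{equation*}
\langle\cN(\rho_1,w),v\rangle\ge\rho_1\big(\tfrac34\delta V-\Theta\big).
\end{equation*}
If $\Theta\le\delta V/2$, then $\delta^2V/2\le\rho_1\le3\delta V/2$. The right side is then at least $\rho_1\delta V/4\ge\rho_1^2/12+\delta^3V^2/16$. If $\Theta>\delta V/2$, then $\rho_1\le3\Theta$. The right side is then at least $-3\Theta^2$, while $\rho_1^2/12+\delta^3V^2/16\le\Theta^2$. In both cases,
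\begin{equation*}
\langle\cN(\rho_1,w),v\rangle\ge\rho_1^2/12+\delta^3V^2/16-4\Theta^2 .
\end{equation*}
Multiply by $k_1$ and use $\Theta^2\le2p^2/\mu^2+18\bar\tau^2$. \qed
\end{pf}

\begin{lem}[Moving Center]\label{le:center}
The function
\begin{equation*}
Z=D_\psi(w^*-\bar w\,\|\,w-\bar w)+4\Lambda U^2
\end{equation*}
and the errors satisfy
\begin{gather}
\tfrac12V^2+4\Lambda U^2\le Z\le5\Lambda(U^2+V^2),\label{e:Zb}\\
\dot U\le\sigma(X-U),\quad\|\dot v\|_1\le\gamma\|g\|_\infty+\sigma(U+X),\label{e:speed}\\
\dot Z/\gamma\le\langle g,v\rangle+\sigma_0\kappa^2(8X^2-U^2).\label{e:Zd}
\end{gather}
\end{lem}

\begin{pf}
Put $a=w-\bar w$ and $a^*=w^*-\bar w$, so that $z=\nabla\psi(a)$ and $v=a-a^*$. Admissibility gives $\|z-\nabla\psi(a^*)\|_\infty\le\Lambda(2U+V)$. Therefore
\begin{equation*}
\tfrac12V^2\le D_\psi(a^*\|a)\le\langle z-\nabla\psi(a^*),v\rangle\le\Lambda(U^2+2V^2),
\end{equation*}
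which proves \eqref{e:Zb}. From $\dot a^*=-\sigma a^*-\sigma v+\dot w^*$ we obtain the bound on $\dot U$ and $\|\dot a^*\|_1\le\sigma(U+X)$. Since $\|\dot a\|_1\le\gamma\|g\|_\infty$, \eqref{e:speed} follows.

Finally, $D_\psi(a^*\|a)=\psi(a^*)+\psi^\mathrm{c}(z)-\langle z,a^*\rangle$ is $C^1$ in $(a^*,z)$. Its time derivative is $\gamma\langle g,v\rangle+\langle\nabla\psi(a^*)-z,\dot a^*\rangle$. Thus
\begin{equation*}
\dot Z\le\gamma\langle g,v\rangle+\sigma\Lambda\big[(2U+X)(U+X)+8U(X-U)\big].
\end{equation*}
The bracket equals $X^2+11UX-6U^2\le8X^2-U^2$, and $\sigma\Lambda=\gamma\sigma_0\kappa^2$. \qed
\end{pf}

\begin{lem}[Error Dynamics]\label{le:err}
Let $\eta=e-\Upsilon^*v$ and $m=|(\hat Y-Y)v|+|r+Yv|$. For a suitable $K_0\ge1$ depending only on $b$, let
\begin{equation}\label{e:chi}
\chi(t)=K_0\ell\Big(E(t)+\lambda\int_0^t\ee^{-\lambda(t-t')}E(t')\,dt'\Big).
\end{equation}
Then $|r|\le b(|e|+V)+\bar\nu$, and
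\begin{align}
\lambda^{-1}\tfrac d{dt}|e|_M^2&\le-|e|_M^2+2b^4(V^2+\bar\nu^2),\label{e:e}\\
\lambda^{-1}\tfrac d{dt}|\eta|_M^2&\le-|\eta|_M^2+K\big(\bar\nu^2+\chi^2|e|^2+T^2\|\dot v\|_1^2\big),\label{e:eta}\\
m&\le b|\eta|+\bar\nu+\chi\,(|e|+V).\label{e:m}
\end{align}
\end{lem}

\begin{pf}
Hats denote evaluation at $(t,\hat x,\pi w)$. The matrix $\Delta=\Upsilon-\Upsilon^*$ starts at zero, and
\begin{align*}
\dot\Delta&=A^*\Delta+(\hat A-A^*)\Upsilon+\hat B-B^*,\\
\hat Y-Y&=C^*\Delta+(\hat C-C^*)\Upsilon+\hat\Psi-\Psi^* .
\end{align*}
Since $\|\pi w-w^*\|_1\le2V$, Assumption~\ref{as:con} and \eqref{e:con} give $\|\hat Y-Y\|\le\chi$ for a suitable $K_0$.

Let $\bar A,\bar C$ be the averages of $A,C$ at weight $w^*$ over the segment from $x$ to $\hat x$. With $d_0=\da-L\ds$,
\begin{align*}
\dot e&=\bar Ae+\hat Bv-d_0,\qquad r=\ds-\bar Ce-\hat\Psi v,\\
\dot\eta&=A^*\eta+(\bar A-A^*)e+(\hat B-B^*)v-d_0-\Upsilon^*\dot v,\\
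r+Yv&=\ds-C^*\eta-(\bar C-C^*)e-(\hat\Psi-\Psi^*)v .
\end{align*}
In the last line, the two difference terms total at most $\ell|e|(|e|+V)\le\chi|e|$. In the line before, they total at most $\lambda\chi|e|$. The claims follow from \eqref{e:con} and $1/\lambda\le T$. \qed
\end{pf}

The main result compares the two radii
\begin{equation*}
\bar R=R+\bar\nu+\frac{\bar\omega}\sigma,\qquad
\beps=\frac{\bar\nu}\kappa+\frac{\bar\tau}{\delta^{3/2}}+\frac{\bar\omega}\sigma .
\end{equation*}
The first contains the bound $R$ on the fault size, and the second does not.

\begin{thm}[Bias-Free Fault Identification]\label{th:main}
There are positive constants $\gamma_0,\sigma_0,k_2,c_0,K$, depending only on $b$, with the following properties. Let Assumptions~\ref{as:w} and \ref{as:con} hold, let $\psi$ be $\Lambda$-admissible, and use the observer \eqref{e:obs}, \eqref{e:filt}, \eqref{e:law} with gains \eqref{e:gains}.
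\begin{enumerate}[(a)]
\item For all $\hat x(0),z(0),\bar w(0)$, the solution exists for all time and
\begin{equation*}
E(t)\le K\sqrt\Lambda\,\big(\ee^{-\sigma t/20}E(0)+\bar R\big).
\end{equation*}
\item Suppose that $Y$ is $(T,\delta,\mu)$-exciting and
\begin{equation}\label{e:curv}
\ell\sqrt\Lambda\,\min\{E(0)+\beps,\ \bar R\}\le c_0\kappa .
\end{equation}
Then, for all $t\ge0$,
\begin{align*}
E(t)&\le K\Lambda\,\ee^{-\sigma t/20}E(0)+K\sqrt\Lambda\,\beps,\\
\|\bar w(t)-w^*(t)\|_1&\le K\Lambda\,\ee^{-\sigma t/20}E(0)+K\beps .
\end{align*}
\item Suppose in addition that $w^*$ is constant and supported on a pattern. For each channel for which the denominator is positive,
\begin{equation*}
\limsup_{t\to\infty}|\bar w_i(t)-w_i^*|\le\frac{K\bar\nu}{\inf_t\mu_i(t)\sin\theta_i(t)} .
\end{equation*}
\end{enumerate}
With the potential \eqref{e:pot}, the rate is
\begin{equation*}
\sigma=\frac{\sigma_0\gamma_0\,\mu^2\delta^3}{3T(1+2\ln q)} .
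\end{equation*}
\end{thm}

\begin{pf}
The constants $k_2,K_1,K_2,K_3$ below do not depend on $\gamma_0,\sigma_0\in(0,1]$. We fix $\gamma_0,\sigma_0$ in Step 2 and $c_0$ in Step 3.

\textbf{Step 1: Boundedness.} We have $\rho_1\le R+V$ and $V\le\rho_2+2R$, so $\rho_2^2\ge V^2/2-4R^2$. The first claim of Lemma~\ref{le:leak} and the bound on $|r|$ give
\begin{equation*}
\langle g,v\rangle\le K_1(|e|^2+V^2+\bar R^2)-\tfrac38k_2V^2+3k_2R^2,
\end{equation*}
with $K_1$ independent of $k_2$. Fix $k_2$ by $\frac38k_2=K_1+2b^4(K_1+1)+19$. Let $W_1=Z/\gamma+(K_1+1)|e|_M^2/\lambda$. By \eqref{e:Zd}, \eqref{e:e}, and $X^2\le2V^2+2\bar R^2$,
\begin{equation}\label{e:W1}
\dot W_1\le-|e|_M^2-3V^2+K\bar R^2 .
\end{equation}
Put $\sigma'=\sigma/\kappa^2\ge\sigma$. If $\sigma_0(K_1+5)\le1$, then \eqref{e:Zb} gives $\sigma'W_1\le|e|_M^2+V^2+U^2$. By \eqref{e:speed}, $\frac d{dt}U^2\le\sigma(X^2-U^2)$. Hence $W_0=W_1+U^2/\sigma$ satisfies
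\begin{equation*}
\dot W_0\le-(|e|_M^2+V^2+U^2)+K\bar R^2\le-\tfrac\sigma2W_0+K\bar R^2 .
\end{equation*}
It follows that $U^2\le\sigma W_0\le K(\ee^{-\sigma t/2}E(0)^2+\bar R^2)$. By \eqref{e:W1}, $\dot W_1\le-\sigma'W_1+U^2+K\bar R^2$, so $\sigma'W_1$ obeys a bound of the same form. Now $V^2\le2\gamma W_1=2\Lambda\sigma'W_1/\sigma_0$, and \eqref{e:e} with $\sigma\le\lambda$ transfers the bound from $V$ to $e$.

The observer is locally Lipschitz in its state, and $e$, $\bar w$, $\Upsilon$, and $z=\nabla\psi(w-\bar w)$ are bounded. Its solution is therefore unique and global. This proves (a).

\textbf{Step 2: A strict Lyapunov function.} Assume \eqref{e:CE}, and let $Q=|Yv|^2+k_1\rho_1^2+k_2\rho_2^2$. The distances from $Yv$ to $\hat Yv$ and to $-r$ sum to $m$. Thus
\begin{equation*}
\langle\hat Y^\top r,v\rangle\le-\tfrac34|Yv|^2+\tfrac54m^2,\quad\|g\|_\infty^2\le K(Q+m^2).
\end{equation*}
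To trade $|Yv|^2$ for $p^2$, we use a standard strictification \citep{MM}. Let
\begin{equation*}
P(t)=\frac1T\int_t^{t+T}(t+T-t')\,Y(t')^\top Y(t')\,dt' .
\end{equation*}
Then $v^\top\dot Pv=p^2-|Yv|^2$ and $0\le v^\top Pv\le T\beta^2V^2$. Moreover,
\begin{equation*}
|v^\top P\dot v|\le T\beta p\|\dot v\|_1\le p^2/8+2\beta^2T^2\|\dot v\|_1^2 .
\end{equation*}
Let $W_2=Z/\gamma-\frac12v^\top Pv$. Lemmas~\ref{le:leak} and \ref{le:center} yield
\begin{align}
\dot W_2\le{}&-\frac Q{12}-\frac{p^2}8-\frac{\kappa^2V^2}{512}+\sigma_0\kappa^2(8X^2-U^2)\nonumber\\
&+K\big(m^2+T^2\|\dot v\|_1^2+\mu^2\bar\tau^2\big).\label{e:W2}
\end{align}
Collect the remainders in
\begin{align*}
J={}&\kappa^2\beps^2+\chi^2(|e|^2+V^2)\\
&+\gamma_0^2(Q+|\eta|^2)+\sigma_0^2\kappa^2(U^2+V^2).
\end{align*}
Note that $\kappa\beps=\bar\nu+\mu\bar\tau+\kappa\bar\omega/\sigma$ and $X\le V+\beps$. By \eqref{e:speed}, $T\|\dot v\|_1\le\gamma_0\|g\|_\infty+\sigma_0\kappa(U+X)$. Together with \eqref{e:m}, this gives
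\begin{equation*}
m^2\le K(|\eta|^2+J),\qquad T^2\|\dot v\|_1^2\le KJ .
\end{equation*}
The last line of \eqref{e:W2} is therefore at most $K_2(|\eta|^2+J)$. With $c_e=2^{-11}b^{-4}$, define
\begin{equation*}
W=W_2+\lambda^{-1}\big((K_2+2)|\eta|_M^2+c_e\kappa^2|e|_M^2\big).
\end{equation*}
Combining \eqref{e:e}, \eqref{e:eta}, and \eqref{e:W2},
\begin{align*}
\dot W\le{}&-Q/12-p^2/8-2|\eta|_M^2+K_3J\\
&-\kappa^2\big[(2^{-10}-16\sigma_0)V^2+\sigma_0U^2+c_e|e|_M^2\big].
\end{align*}
Fix $\gamma_0,\sigma_0,\chi_0\in(0,1]$ such that
\begin{gather*}
K_3\gamma_0^2\le\tfrac1{12},\qquad\beta^2\gamma_0\le\tfrac12,\qquad K_3\chi_0^2\le\tfrac12c_e,\\
K_3\sigma_0\le\tfrac12,\quad17\sigma_0\le2^{-12},\quad\sigma_0(K_1+K_2+5)\le1 .
\end{gather*}
Whenever $\chi\le\chi_0\kappa$, the negative terms absorb all of $K_3J$ except $K_3\kappa^2\beps^2$, and
\begin{align}
\dot W+\frac{p^2}8-K_3\kappa^2\beps^2
&\le-|\eta|_M^2-\frac{c_e\kappa^2}2|e|_M^2\nonumber\\
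&\quad-\frac{\sigma_0\kappa^2}2(U^2+V^2)\le-\frac\sigma{10}W.\label{e:W}
\end{align}
The last step uses $\sigma Z/\gamma\le5\sigma_0\kappa^2(U^2+V^2)$ and $\sigma/\lambda\le\sigma_0$. Furthermore,
\begin{equation*}
\tfrac14V^2+4\Lambda U^2\le\gamma W\le K\Lambda E^2,\qquad\gamma\kappa^2/\sigma=\Lambda/\sigma_0 .
\end{equation*}
Suppose $\chi\le\chi_0\kappa$ on $[t_1,t]$. Integrating \eqref{e:W} bounds $U$ and $V$ on this interval, and \eqref{e:e} then bounds $e$. We obtain
\begin{equation}\label{e:loc}
U(t)+\frac{E(t)}{\sqrt\Lambda}\le K\big(\ee^{-\sigma(t-t_1)/20}E(t_1)+\beps\big).
\end{equation}

\textbf{Step 3: The bound on $\chi$.} Suppose first that $\ell\sqrt\Lambda(E(0)+\beps)\le c_0\kappa$. Then $\chi(0)\le K_0c_0\kappa$. As long as $\chi\le\chi_0\kappa$, \eqref{e:chi} and \eqref{e:loc} with $t_1=0$ give $\chi\le Kc_0\kappa$. For small $c_0$, both bounds are at most $\chi_0\kappa/2$. Since $\chi$ is continuous, it never reaches $\chi_0\kappa$, and \eqref{e:loc} holds for all $t$ with $t_1=0$.

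Suppose instead that $\ell\sqrt\Lambda\,\bar R\le c_0\kappa$. Let $t_1\ge0$ be the first time at which $\ee^{-\sigma t/20}E(0)\le\bar R$. By (a), \eqref{e:chi}, and $\sigma\le\lambda$,
\begin{equation*}
\chi(t)\le K\ell\sqrt\Lambda\big(\ee^{-\sigma t/20}E(0)+\bar R\big).
\end{equation*}
For small $c_0$ this is at most $\chi_0\kappa$ on $[t_1,\infty)$, where \eqref{e:loc} applies. If $t_1>0$, then (a) also gives $E(t)\le K\sqrt\Lambda\,\ee^{-\sigma t/20}E(0)$ on $[0,t_1]$. Joining the two estimates proves (b).

\textbf{Step 4: Individual channels.} In case (c), $\kappa\beps=\bar\nu$. Multiply \eqref{e:W} by $\ee^{\sigma t/10}$, integrate from $t_1$, and use $W\ge0$:
\begin{equation*}
\limsup_{t\to\infty}\ \sigma\int_{t_1}^t\ee^{-\sigma(t-t')/10}p(t')^2\,dt'\le K\bar\nu^2 .
\end{equation*}
Since $w^*$ is constant, $\bar w_i(t)-w_i^*$ equals $\sigma\int_{t_1}^t\ee^{-\sigma(t-t')}v_i(t')\,dt'$ up to a term that tends to zero. Now \eqref{e:angle} and the Cauchy--Schwarz inequality give (c). \qed
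\end{pf}

\begin{rem}
Part (a) is the UUB conclusion of \cite{THCH}. In (b), constant weights on a pattern and zero disturbances give $\beps=0$, so the state and the weights are recovered exactly in the limit. The two theorems combine most simply when $\ell=0$ and $Y$ is uniformly continuous and independent of the fault. If any estimator then satisfies \eqref{e:UUB} with $w^\circ=0$ and $\alpha<1/2$, a suitably tuned law \eqref{e:law} identifies every such fault globally and exponentially.
\end{rem}

\begin{rem}\label{rem:curv}
The first alternative in \eqref{e:curv} does not involve $R$, so it covers large faults that develop slowly. The second allows any initial error. It covers abrupt faults, because the bound on $\Upsilon$ is invariant and the theorem can be applied anew after each jump.

Some condition of the form \eqref{e:curv} is unavoidable. Take $\dot x=-x+w^*$ and $y=(a^2/\ell)\sin(\ell x/a)$, with $0<a\le1$, $L=0$, and $\Upsilon_0=1$. Then $b=\lambda=1$. The equilibria $x=w^*=0$ and $x=w^*=2\pi a/\ell$ both have $y\equiv0$ and $Y\equiv a$, which is $(1,1,a/2)$-exciting. Hence no estimator is globally exact when $\ell R\ge4\pi\kappa$.
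\end{rem}

The curvature can sometimes be reduced by the classical high-gain scaling \citep{GHO}. Consider, with $x=(x_1,\dots,x_k)$ and blocks of equal size,
\begin{equation}\label{e:nf}
\begin{gathered}
\dot x_j=x_{j+1}\ \ (j<k),\qquad\dot x_k=f_0(t,x)+\Phi_0(t,x)w^*,\\
y=\big(x_1,\ h_0(t,x)+\Psi_0(t,x)w^*\big).
\end{gathered}
\end{equation}
The sensor for $x_1$ is healthy, while the actuators and the remaining sensors may fail.

\begin{cor}[Arbitrary Relative Degree]\label{co:hg}
In \eqref{e:nf}, let $\Phi_0,\Psi_0$ and the first two $x$-derivatives of $f_0,h_0,\Phi_0,\Psi_0$ be bounded. Let $w^*$ be constant and supported on a pattern, with $\|w^*\|_1\le R$. Suppose $Y_0(t)=\mathrm{col}(\Phi_0,\Psi_0)(t,x(t))$ is uniformly continuous and $(T,\delta,\mu)$-exciting. Then, in scaled coordinates and with a sufficiently large gain, $E(t)\to0$ exponentially from all initial estimates.
\end{cor}

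\begin{pf}
For $G\ge1$, use the states $\xi_j=G^{k+1-j}x_j$ and scale the first output by $G^k$. Inject its residual into equation $j$ with gain $\binom kjG$. Since $\|\partial x/\partial\xi\|\le1/G$, we have $A=GA_0+O(1)$, where $A_0$ is fixed and has all eigenvalues at $-1$. Also $B=G\,\mathrm{col}(0,\dots,0,\Phi_0)$.

Choose a constant $M\succeq I$ with $A_0^\top M+MA_0\preceq-M$. For large $G$, Assumption~\ref{as:con} holds with $\lambda=G/4$, with $b$ independent of $G$, and with $\ell=O(1/G)$.

Take $\Upsilon_0=0$. Up to $O(1/G)$, the second block of $Y$ is $\Psi_0$, and the first is the convolution of $\Phi_0$ with the probability density $G^kt^{k-1}\ee^{-Gt}/(k-1)!$. Thus $Y\to Y_0$ uniformly on $[T,\infty)$ as $G\to\infty$. By Proposition~\ref{pr:geo}(c), $Y$ is $(2T,\delta/2,\mu/2)$-exciting for large $G$. With these design values, $\kappa$ and $\bar R=R$ do not depend on $G$, so \eqref{e:curv} holds for large $G$. Apply Theorem~\ref{th:main}(b) with $\beps=0$. \qed
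\end{pf}

\section{Analytical Case Study}
Consider a rigid spacecraft with inertia $I_\mathrm{b}$ and four reaction wheels in a pyramid. The wheel-axis matrix $\mathcal{A}\in\mathbb{R}^{3\times4}$ has kernel spanned by $(1,-1,1,-1)$. Let $x_1$ be the Euler angles, with $\dot x_1=\mathcal{E}(x_1)\Omega$ for the body rate $\Omega$. The attitude and wheel momenta are measured correctly. Each wheel may have a constant bias torque, and each of three gyros a constant offset. Suppose the motion, torques, and wheel momenta are bounded, and the attitude stays away from the Euler singularity. After a smooth cutoff outside the operating region, the model has the form \eqref{e:nf} with $k=2$ and
\begin{equation*}
Y_0=\mathrm{diag}\big(\mathcal{E}(x_1)I_\mathrm{b}^{-1}\mathcal{A},\ I_3\big).
\end{equation*}
Each wheel signature lies in the span of the other three. No wheel is therefore isolable in the sense of \cite{THCH}, and no maneuver provides PE or a full-rank information matrix.

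Let each pattern consist of one wheel and all three gyros. The kernel of $Y_0$ is spanned by $v=(1,-1,1,-1,0,0,0)$, which lies outside $\mathcal{K}$ because $2\|v\|_\cS=2<4=\|v\|_1$. By compactness and Proposition~\ref{pr:geo}(a), $Y_0$ is cone exciting. Corollary~\ref{co:hg} then gives global exponential identification of any one wheel bias together with all gyro offsets, within any prescribed radius $R$. Two arbitrary faulty wheels cannot be handled by any method, since the biases $(1,0,1,0)$ and $(0,1,0,1)$ produce the same torque.

To see the dependence on $q\ge2$, take $\dot x=-x$ and $y=x+\sum_i\phi_i(t)w_i^*$, with $L=0$. Let each $\phi_i$ be $1$-periodic and equal to $\pm1$ on each of $k$ equal subintervals. If $k>64s^2\ln q$, Hoeffding's inequality and a union bound provide signs for which all pairwise correlations are at most $1/(4s)$ in magnitude. Proposition~\ref{pr:geo}(b) gives $(1,1/2,1/(2s))$-excitation, with $b=\lambda=1$ and $\ell=0$. Every constant $s$-channel fault with $\|w^*\|_1\le R$ is thus identified at a rate of order at least $1/(s^2\ln q)$. The $q\times q$ Gramian has rank at most $k$.

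\section{Conclusion}
We strengthened the ultimate boundedness theorem for mirror descent fault observers that contract for all admissible weights. A moving center and a leakage proportional to the tail give global boundedness without matching. Under cone excitation and the curvature condition \eqref{e:curv}, they also remove the bias, give a rate with logarithmic dependence on the number of channels, and bound the errors of constant sparse faults through the principal angles. For uniformly continuous signatures, cone excitation follows from any ultimate bound with bias coefficient below $1/2$. The design requires $R$, the model constants, and valid excitation constants. We have not optimized the numerical constants, and tuning the excitation parameters online remains open.

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2012)]{ANW} Agarwal, A., Negahban, S., and Wainwright, M.J. (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. \emph{NeurIPS}.
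\bibitem[Besan\c{c}on(2000)]{Bes} Besan\c{c}on, G. (2000). Remarks on nonlinear adaptive observer design. \emph{Systems Control Lett.}, 41.
\bibitem[Boffi and Slotine(2021)]{BS} Boffi, N.M. and Slotine, J.-J.E. (2021). Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction. \emph{Neural Comput.}, 33.
\bibitem[Boveiri and Mohajerin Esfahani(2026)]{BM} Boveiri, M. and Mohajerin Esfahani, P. (2026). Discrete-time adaptive control in high dimensions: Near dimension-free performance via mirror descent. arXiv:2608.02256.
\bibitem[Cao et~al.(2025)]{Cao} Cao, G., Wang, S., Guay, M., Wang, J., Duan, Z., and Polycarpou, M.M. (2025). Partial excitation in parameter learning. arXiv:2503.02235.
\bibitem[Cohen et~al.(2009)]{CDD} Cohen, A., Dahmen, W., and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.}, 22.
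\bibitem[Daubechies et~al.(2010)]{DDFG} Daubechies, I., DeVore, R., Fornasier, M., and G\"unt\"urk, C.S. (2010). Iteratively reweighted least squares minimization for sparse recovery. \emph{Comm. Pure Appl. Math.}, 63.
\bibitem[De Persis and Isidori(2001)]{DI} De Persis, C. and Isidori, A. (2001). A geometric approach to nonlinear fault detection and isolation. \emph{IEEE Trans. Automat. Control}, 46.
\bibitem[Eldar et~al.(2010)]{EKB} Eldar, Y.C., Kuppinger, P., and B\"olcskei, H. (2010). Block-sparse signals: Uncertainty relations and efficient recovery. \emph{IEEE Trans. Signal Process.}, 58.
\bibitem[Farza et~al.(2009)]{Farza} Farza, M., M'Saad, M., Maatoug, T., and Kamoun, M. (2009). Adaptive observers for nonlinearly parameterized class of nonlinear systems. \emph{Automatica}, 45.
\bibitem[Foucart and Rauhut(2013)]{FR} Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.
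\bibitem[Gauthier et~al.(1992)]{GHO} Gauthier, J.P., Hammouri, H., and Othman, S. (1992). A simple observer for nonlinear systems: Applications to bioreactors. \emph{IEEE Trans. Automat. Control}, 37.
\bibitem[Ioannou and Tsakalis(1986)]{IT} Ioannou, P.A. and Tsakalis, K.S. (1986). A robust direct adaptive controller. \emph{IEEE Trans. Automat. Control}, 31.
\bibitem[Juditsky et~al.(2020)]{JKT} Juditsky, A., Kulunchakov, A., and Tsyntseus, H. (2020). Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.
\bibitem[Juditsky and Nesterov(2014)]{JN} Juditsky, A. and Nesterov, Y. (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stochastic Systems}, 4.
\bibitem[K\"ummerle et~al.(2021)]{KMS} K\"ummerle, C., Mayrink Verdun, C., and St\"oger, D. (2021). Iteratively reweighted least squares for basis pursuit with global linear convergence rate. \emph{NeurIPS}.
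\bibitem[Malisoff and Mazenc(2009)]{MM} Malisoff, M. and Mazenc, F. (2009). \emph{Constructions of Strict Lyapunov Functions}. Springer.
\bibitem[Nateghi et~al.(2019)]{Nat} Nateghi, S., Shtessel, Y., Edwards, C., and Barbot, J.-P. (2019). Secure state estimation and attack reconstruction in cyber-physical systems: Sliding mode observer approach. arXiv:1911.03025.
\bibitem[Nemirovski and Yudin(1983)]{NY} Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem[Ogri et~al.(2026)]{Ogri} Ogri, T.E., Satharasi, T., Qureshi, M., Volle, K., and Kamalapurkar, R. (2026). On sparsity and directional forgetting in adaptive control. arXiv:2609.23932.
\bibitem[Poe et~al.(2023)]{Poe} Poe, K., Mallada, E., and Vidal, R. (2023). Necessary and sufficient conditions for simultaneous state and input recovery of linear systems with sparse inputs by $\ell_1$-minimization. arXiv:2304.05526.
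\bibitem[Satharasi et~al.(2026)]{Sath} Satharasi, T., Ogri, T.E., Qureshi, M., Volle, K., and Kamalapurkar, R. (2026). Adaptive control with sparse identification of nonlinear dynamics. arXiv:2604.06338.
\bibitem[Taghavifar and Delgado Aguilar(2026)]{TD} Taghavifar, H. and Delgado Aguilar, B. (2026). Adaptive observer of nonlinear one-sided Lipschitz systems using estimated state regressors with finite excitation. arXiv:2608.30977.
\bibitem[Taheri et~al.(2026)]{THCH} Taheri, M., Han, H., Chung, S.-J., and Hadaegh, F.Y. (2026). Geometric fault identification via mirror descent learning. arXiv:2605.17103.
\bibitem[Zhang(2002)]{Zhang} Zhang, Q. (2002). Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems. \emph{IEEE Trans. Automat. Control}, 47.
\end{thebibliography}

\end{document}
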